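# Certified Bellman Calibration: The Exact Limit of Post-Hoc Value Correction from One-Step Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a correction of a value predictor, computed from one-step transitions, can be guaranteed to help. Error-Guided Bellman Calibration (GBC) carries no such guarantee. With an exact error model and unlimited on-policy data, it can multiply the error by $\gamma/\sqrt{1-\gamma^2}$ in every round, and this factor is sharp. We then determine exactly the best guarantee that any method can give, for each data distribution with a continuous state and a transition density. The result allows off-policy states and assumptions on the accuracy of fitted models. The best guarantee is the value of a convex program that attaches three hidden numbers to each state: an error, a Bellman residual, and an occupancy ratio. We propose Certified Bellman Calibration (CBC), which is valid at every sample size and attains this value in the limit. No valid method exceeds the value at any sample size. In particular, a predictor can be improved without risk of harm if and only if it lies outside an explicit convex set, and the optimal correction is the projection onto that set.

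## 1 Introduction

In supervised learning, calibration is safe. If examples are grouped by any variable and each prediction is shifted by the mean error of its group, the population squared error cannot increase. This is a main reason to calibrate a predictor after training. Post-hoc correction of value predictors aims at the same benefit, but the data are often single transitions, in which returns are not observed.

Bellman calibration (BC) of van der Laan and Kallus (2025) replaces the return by a one-step Bellman target and groups states by predicted value. Morimura (2026) groups them by a fitted model $\hat e$ of the prediction error or the Bellman residual. The resulting method, GBC, lowered the error in all of that paper's experiments. The theory of both methods bounds the final error by a refinement term times a factor of at least $1/(1-\gamma)$. Such bounds do not say whether the corrected predictor is better than the original. They also do not say whether another method could guarantee more.

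A small example shows the difficulty. Suppose that the rewards $\zeta_0,\zeta_1,\dots$ are independent fair signs, and that the state displays the current one. The value is then $\zeta_0$. The sequences with $\zeta_{t+2}=\zeta_t$ and with $\zeta_{t+2}=-\zeta_t$ have the same one-step law. Their mean returns given $\zeta_0$ are $\zeta_0/(1-\gamma^2)$ and $\zeta_0/(1+\gamma^2)$. On a continuous state space, either sequence can come from a Markov chain that stores its memory in fine details of the state. A guarantee must therefore hold for every such hidden explanation of the data.

We show that all hidden explanations can be summarized by three numbers per state, subject to linear constraints. These constraints express everything that one-step transitions can certify about a correction. The paper makes three contributions.

- **Algorithmic.** CBC chooses the correction that is best against all hidden explanations. It returns a certificate that is valid in finite samples for any conditioning axis (Section 3 and Theorem 5).
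- **Theoretical.** We identify the best possible certificate for each data distribution, with no loss in constants. CBC attains it, and no method exceeds it (Theorems 5 and 6). This gives a necessary and sufficient condition for harmless improvement (Corollary 7) and a complete family of validation scores (Theorem 8).
- **Explicit.** We find the exact worst case of GBC (Proposition 3) and the sharp accuracy that an error model needs on-policy. We also show that an exact error model can be insufficient off-policy (Section 5).

**Related work.** Grouping states by Bellman residual goes back to Bertsekas and Castañon (1989). The factor $1/\sqrt{1-\gamma^2}$ for projected fixed points is due to Tsitsiklis and Van Roy (1999). Mou et al. (2023) and Amortila et al. (2023) show that such approximation factors are unavoidable for linear classes.

The idea that hidden distinctions between states limit learning appears in Sutton and Barto (2018, Section 11.6), Foster et al. (2022), and Jia et al. (2024). The last two construct hard instances under realizability. We instead describe all the alternatives to a given data distribution. Tournament methods (Xie and Jiang, 2021; Liu et al., 2025; van der Laan et al., 2026) select among candidates under realizability or coercivity conditions, which we do not assume.

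Our converse follows the strategy of Barber (2020) for distribution-free regression, which hides a latent variable in a nonatomic covariate. Here the hidden variable must also be consistent across time and preserve coverage exactly. Treating fitted models as black boxes of known accuracy follows Balakrishnan et al. (2023). Duality for moment conditions with latent variables is standard in partial identification (Ekeland et al., 2010; Ji et al., 2023).

## 2 Setup

**Model and value function.** The state space $\mathcal S$ is standard Borel, the target policy $\pi$ is fixed, $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. A model $M$ consists of a state distribution $\rho$ and the conditional law, under $\pi$, of the reward $R$ and next state $S'$ given $S$. We write $P$ for its transition operator and $v_0$ for its value function. For functions of the state, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\rho)$.

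**Data and base predictor.** The calibration sample consists of $n$ independent copies of $(S,R,S')$ with $S\sim\rho$. Their law $Q$ is the *one-step law*. The distribution $\rho$ need not be stationary. Logs from a behavior policy with known, bounded importance ratios reduce to this form by rejection sampling.

A bounded predictor $\hat v$ is given. Its error, temporal-difference (TD) error, and Bellman residual are
$$
e:=v_0-\hat v,\qquad D:=R+\gamma\hat v(S')-\hat v(S),\qquad \Delta(s):=\mathbb E[D\mid S=s].
$$
They satisfy $e=\Delta+\gamma Pe$. The predictor and any other fitted models are independent of the calibration sample and are treated as fixed.

**Conditions.** Let $\mathcal M$ be the class of models satisfying the following.

- **C1. Boundedness.** $|D|\le1$. This fixes the unit of reward.
- **C2. Coverage.** The discounted occupancy $(1-\gamma)\sum_t\gamma^t\rho P^t$ has a density $\omega\le C$ with respect to $\rho$, for a known $C\ge1$.
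- **C3. Side information.** $\mathbb E_\rho[\ell_j(S,\xi_M(S))]\le0$ for $j=1,\dots,J$, where
$$
\xi_M(s):=(e(s),\Delta(s),\omega(s))\in\Xi:=[-H,H]\times[-1,1]\times[0,C]
$$
is the *label* of $s$. Each $\ell_j:\mathcal S\times\Xi\to[-1,1]$ is known, measurable, and 1-Lipschitz in the label for the maximum norm.

Condition C2 is Assumption 6 of Morimura (2026). The case $C=1$ means that $\rho$ is stationary, and we call it *on-policy*. Condition C3 may be empty. After division by a constant, it can state that a bounded error model satisfies $\|\hat e-\Delta\|\le\tau$ (TD training) or $\|\hat e-e\|\le\tau$ (Monte Carlo training). It can also bound the error of a fitted occupancy ratio.

**Certified corrections.** A correction is a measurable function $u:\mathcal S\to[-H,H]$, and the corrected predictor is $\hat v+u$. The range is no restriction, because $|e|\le H$ and clipping can only help. For a fixed $\lambda\ge0$, the payoff of $u$ is
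$$
G_M(u):=\lambda\|e\|^2-\|e-u\|^2 .
$$
A procedure is a measurable, possibly randomized, map from the sample to a correction $u$ and a number $\Gamma$, its *certificate*. It is *$\delta$-valid* if
$$
\Pr\nolimits_M\{G_M(u)\ge\Gamma\}\ge1-\delta\qquad\text{for every }M\in\mathcal M .
$$
With $\lambda=1$, the certificate is a guaranteed reduction in squared error, and $\Gamma\ge0$ means no harm. With $\lambda=0$, the number $-\Gamma$ bounds the final squared error. In general, $\Gamma\ge0$ certifies that the error is multiplied by at most $\sqrt\lambda$.

## 3 Certified Bellman Calibration

### 3.1 Algorithm

The labels are unobserved, but they satisfy equations that involve only one transition. CBC considers every assignment of labels that satisfies these equations.

**Definition 1 (Labeling).** A labeling of $Q$ is a law $\mu$ of $(S,\xi,R,S',\xi')$ under which $(S,R,S')\sim Q$, with $\xi=(X,Y,W)$ and $\xi'=(X',Y',W')$ in $\Xi$. For every bounded measurable $\varphi$ and every $j$, it must satisfy
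$$
\begin{aligned}
&\mathbb E_\mu[\varphi(S,\xi)(D-Y)]=0, &&\text{(L1)}\\
&\mathbb E_\mu[\varphi(S,\xi)(D+\gamma X'-X)]=0, &&\text{(L2)}\\
&\mathbb E_\mu[\varphi(S,\xi)(W-1+\gamma)-\gamma W\varphi(S',\xi')]=0, &&\text{(L3)}\\
&\mathbb E_\mu[\ell_j(S,\xi)]\le0. &&\text{(L4)}
\end{aligned}
$$
We write $\mathcal L(Q)$ for the set of labelings, and define
$$
G_\mu(u):=\mathbb E_\mu[\lambda X^2-(X-u(S))^2],\qquad m_\mu(s):=\mathbb E_\mu[X\mid S=s].
$$

The label $\xi$ need not be a function of $S$. As a result, all four conditions are linear in $\mu$.

**Lemma 2 (Sources of labelings).**

(i) If $M\in\mathcal M$ has one-step law $Q$, then $\xi=\xi_M(S)$ and $\xi'=\xi_M(S')$ define a labeling $\mu_M$ with $G_{\mu_M}=G_M$. The same construction gives a labeling from any model on a larger space $\mathcal S\times\mathcal U$ that satisfies C1–C3 and whose observed transition has law $Q$.

(ii) If $(S_t,R_t)_{t\ge0}$ is any stationary process with $(S_0,R_0,S_1)\sim Q$ and TD errors $D_t$, then $\xi=(\sum_t\gamma^tD_t,\,D_0,\,1)$ and its time shift $\xi'$ satisfy (L1)–(L3).

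In (i), conditions (L1)–(L3) are the definition of $\Delta$, the identity $e=\Delta+\gamma Pe$, and the identity $\omega\rho=(1-\gamma)\rho+\gamma(\omega\rho)P$. In (ii), the first two hold pathwise and the third is stationarity.

CBC imposes these conditions approximately on the sample. It uses a binned axis $Z:\mathcal S\to\{1,\dots,B\}$ chosen independently of the sample, such as the bins of $\hat e$. It also uses a finite grid $\Xi_h\subset\Xi$ that is within $h$ of every label in the maximum norm. A *cell* is a pair consisting of a bin and a grid point, so there are $N:=B|\Xi_h|$ cells. Set
$$
\varepsilon:=h+2\sqrt{N/n}+\sqrt{2\log((J+4)/\delta)/n},\qquad \eta:=4(H^2+C)\,\varepsilon .
$$

> **Algorithm 1 (CBC).**
>
> 1. Give transition $i$ a variable probability vector $p_i$ on $\Xi_h\times\Xi_h$. Let $\mu_p$ be the law obtained by drawing $i$ uniformly and then $(\xi,\xi')\sim p_i$.
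> 2. Call $p$ feasible if two conditions hold under $\mu_p$. For each of (L1)–(L3), the absolute values of the left side, summed over the $N$ cell indicators $\varphi$, total at most $\eta$. Each left side of (L4) is at most $\eta$.
> 3. Find $\theta\in[-H,H]^B$ maximizing $\min_{p\text{ feasible}}G_{\mu_p}(\theta\circ Z)$. Let $\Gamma$ be the maximum minus $(1+\lambda)\eta$.
> 4. Let $\Gamma_0:=-(1-\lambda)_+H^2$. If no $p$ is feasible or $\Gamma<\Gamma_0$, return $(0,\Gamma_0)$. Otherwise return $(\theta\circ Z,\Gamma)$.

The inner minimum is a linear program. Dualizing it turns Step 3 into a convex quadratic program of size polynomial in $n,B,J,H,C$, and $1/h$.

### 3.2 Comparison with GBC

Both methods add a binwise correction to $\hat v$. The population correction of GBC solves $u=\Pi(\Delta+\gamma Pu)$, where $\Pi$ is conditional expectation given $\hat e(S)$ under $\rho$. GBC thus treats the axis as a Markov chain, which is one explanation of the data among many. This can be harmful in the most favorable setting.

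**Proposition 3 (Exact worst case of GBC).** Suppose that $\rho$ is stationary and $\hat e=\Delta$. The GBC correction satisfies
$$
\|e-u\|\le\frac{\gamma}{\sqrt{1-\gamma^2}}\,\|e\|.
$$
Now repeat GBC, using the exact residual of the current predictor in each round. For every $\gamma$, there is a model with $e\ne0$ on which equality holds in every round. For every even $B$, there is a cycle of $2B$ states on which the axis has $B$ bins of equal mass and each round multiplies the error by
$$
\frac{\gamma\sin(\pi/B)}{1-\gamma\cos(\pi/B)}.
$$

For $B=4$ the last factor is $\gamma/(\sqrt2-\gamma)$. Hence repeated GBC converges on all on-policy models if and only if $\gamma<1/\sqrt2$. At $B=32$ and $\gamma=0.99$, the factor exceeds $6$.

## 4 Theory

We first define the limiting certificate (Section 4.1). We then show that CBC attains it (Section 4.2) and that no procedure exceeds it (Section 4.3). Section 4.4 gives its dual form. Throughout, $Q$ is the one-step law of a model $M\in\mathcal M$. The proofs are in Appendix A.

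### 4.1 The Least Favorable Labeling

Define
$$
\Gamma^*(Q):=\min_{\mu\in\mathcal L(Q)}\Big\{\lambda\,\mathbb E_\mu[X^2]-\mathbb E_\mu[\operatorname{Var}_\mu(X\mid S)]\Big\}. \tag{1}
$$

**Lemma 4 (Saddle point).** The minimum in (1) is attained. If $\mu^*$ is a minimizer and $u^*:=m_{\mu^*}$, then for all labelings $\mu$ and all corrections $u$,
$$
G_\mu(u^*)\ge\Gamma^*(Q),\qquad G_{\mu^*}(u)=\Gamma^*(Q)-\|u-u^*\|^2 .
$$

Thus $u^*$ is the unique maximizer in $L^2(\rho)$ of the worst payoff over labelings. The variance term in (1) is a squared refinement error in which the axis is the entire observed state. It measures the variation of the error across hidden versions of that state.

### 4.2 Validity and Attainment

**Theorem 5 (CBC attains the limit).**

(i) CBC is $\delta$-valid for every $n$, axis, and grid. When $\lambda=1$, its certificate is always nonnegative.

(ii) Suppose that the axes are refined as $n$ grows and together generate the Borel $\sigma$-field. Suppose also that $h\to0$ and $N/n\to0$. Then, for every $M\in\mathcal M$, the output of CBC satisfies
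$$
\Gamma\to\Gamma^*(Q)\quad\text{and}\quad\|u-u^*\|\to0\qquad\text{in probability.}
$$

The theorem needs no realizability, no Bellman completeness, and no coverage condition for the aggregated chain. A poor axis can weaken the certificate, but it cannot invalidate it.

### 4.3 Optimality at Every Sample Size

Call $M$ *regular* if $\rho$ has no atoms, $P(s,\cdot)\ll\rho$ for $\rho$-almost every $s$, and the inequalities in C3 are strict.

**Theorem 6 (No procedure exceeds the limit).** Let $M\in\mathcal M$ be regular. For every $n$, every $\delta$-valid procedure, and every $\mu\in\mathcal L(Q)$,
$$
\Pr\nolimits_M\{\Gamma\le G_\mu(u)\}\ge1-\delta .
$$
In particular, with probability at least $1-\delta$,
$$
\Gamma\le\Gamma^*(Q)-\|u-u^*\|^2 .
$$

The procedure may use the raw states, any function class, and unlimited computation. The probability is taken under the given model $M$, so the bound holds instance by instance. It also identifies the correction: a certificate within $t$ of $\Gamma^*(Q)$ must come with a correction within $\sqrt t$ of $u^*$.

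If $\pi$ is deterministic, the theorem also covers procedures that read a full off-policy log. Such a log can be simulated from our sample by holding the kernels of the other actions fixed.

For $\lambda=1$, the objective in (1) equals $\|m_\mu\|^2$. The result can then be stated in terms of the convex set
$$
\mathcal V(Q):=\{\hat v+m_\mu:\mu\in\mathcal L(Q)\},
$$
which contains $v_0$. Call a method *harmless* if $\|e-u\|\le\|e\|$ with probability at least $1-\delta$ on every model in $\mathcal M$.

**Corollary 7 (When a predictor can be improved without harm).** Let $\lambda=1$. Then $\hat v+u^*$ is the projection of $\hat v$ onto $\mathcal V(Q)$, and $\Gamma^*(Q)=\operatorname{dist}(\hat v,\mathcal V(Q))^2$.

(i) CBC is harmless. Under the conditions of Theorem 5(ii), its corrected predictor converges to this projection and reduces the squared error by at least $\Gamma^*(Q)-o_P(1)$.

(ii) If $M$ is regular and $\hat v\in\mathcal V(Q)$, then every harmless method returns $\hat v$ unchanged in $L^2(\rho)$ with probability at least $1-\delta$, for every $n$.

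Part (i) follows from Theorem 5. Part (ii) is Theorem 6 with $\Gamma=0$ and $u^*=0$.

### 4.4 Validation Scores

Take a correction $u$, weights $\nu_j\ge0$, and bounded measurable functions $\varphi_1,\varphi_2,\varphi_3$ on $\mathcal S\times\Xi$ that are continuous in the label. With $\xi=(x,y,w)$, define the score of a transition by
$$
\begin{aligned}
\chi(S,R,S'):=\min_{\xi,\xi'\in\Xi}\Big\{&\lambda x^2-(x-u(S))^2+\textstyle\sum_j\nu_j\ell_j(S,\xi)\\
&+\varphi_1(S,\xi)(D-y)+\varphi_2(S,\xi)(D+\gamma x'-x)\\
&+\varphi_3(S,\xi)(w-1+\gamma)-\gamma w\,\varphi_3(S',\xi')\Big\}.
\end{aligned}
$$

**Theorem 8 (Scores are sound and complete).** Every score satisfies $\mathbb E_Q[\chi]\le G_M(u)$ for every $M\in\mathcal M$, where $Q$ is the one-step law of $M$. Moreover,
$$
\Gamma^*(Q)=\sup_{u,\varphi,\nu}\mathbb E_Q[\chi].
$$

A score may be fitted by any method on one part of the data. Its mean on the remaining part, minus a Hoeffding term of order $n^{-1/2}$, is a valid certificate. By Theorem 6, certificates of this form lose nothing in the limit on regular models. Minimax methods such as that of Jiang and Huang (2020) use test functions of observed variables. The test functions here also depend on the unknown label.

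## 5 Examples

We now evaluate or bound the limit in four settings. The proofs are in Appendix B.

**On-policy data.** The first result determines how accurate a TD-trained error model must be.

**Proposition 9 (Sharp threshold).** Let $C=\lambda=1$, and let C3 be $\|\hat e-\Delta\|\le\tau$, where $\tau=\infty$ stands for no condition. Put $\sigma^2:=\min\{\mathbb E[D^2],\ \|\Delta\|^2+\tau^2\}$. Then
$$
\Gamma^*(Q)\ge\frac{(\|\Delta\|-\gamma\sigma)_+^2}{(1-\gamma^2)^2}.
$$
In particular, $\Gamma^*(Q)>0$ if
$$
\|\Delta\|^2>\gamma^2\,\mathbb E[D^2]\qquad\text{or}\qquad\tau<\frac{\sqrt{1-\gamma^2}}{\gamma}\,\|\Delta\|.
$$
For every $\gamma$, there is a regular model with $e\ne0$ and $\hat e=\Delta$, and a value of $\tau$, for which both relations are equalities and $\Gamma^*(Q)=0$.

Harmless improvement is thus always possible when the state explains more than a fraction $\gamma^2$ of the mean squared TD error. It is also possible when the error model has a known relative accuracy below $\sqrt{1-\gamma^2}/\gamma$. Neither constant can be improved.

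**Off-policy data.** This conclusion fails once the coverage constant exceeds one.

**Proposition 10 (An exact error model is not enough).** Let $\lambda=1$, $\gamma\ge0.9$, and $C>1$. There is a regular model with $e\neq0$ and $D=\Delta(S)=\hat e(S)$ for which $\Gamma^*(Q)=0$ under the condition $\|\hat e-\Delta\|\le\tau$, for every $\tau>0$.

**Independent signs.** The example from the introduction has a closed form.

**Proposition 11 (Closed form).** Let $S$ and $S'$ be independent and uniform on $[-1,1]$. Let $\hat v=0$ and $R=\hat e(S)=\operatorname{sign}(S)$. Take $C=1$, $\lambda\in[0,1]$, and the condition $\|\hat e-\Delta\|\le\tau$ with any $\tau>0$. Then $u^*=c\,\hat e$ and
$$
\Gamma^*(Q)=c^2-\frac{(1-\lambda)(2c-1)}{1-\gamma^2},\qquad\text{where } c=\max\Big\{\frac{1-\lambda}{1-\gamma^2},\ \frac1{1+\gamma^2}\Big\}.
$$

At $\lambda=1$, the optimal correction is $\hat e/(1+\gamma^2)$, about half of the GBC correction when $\gamma$ is near one. At $\lambda=0$, the smallest certifiable error is exactly $\gamma/(1-\gamma^2)$, however small $\tau$ is. The TD bound of Morimura (2026, Proposition 7) has an inherent Bellman error term that does not vanish as the error model improves. Proposition 11 shows that every algorithm needs such a nonvanishing term unless further assumptions are made.

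**Noisy rewards and fast mixing.** In this regime, only the mean error can be certified.

**Proposition 12 (Constant shifts).** Let $C=\lambda=1$ and $J=0$. Suppose that $R\in[0,\bar r]$ and $Q\ge\alpha\,\rho\otimes\mathrm{Unif}\{0,\bar r\}\otimes\rho$ for some $\alpha>0$. If
$$
\sup\hat v-\inf\hat v\le\bar r\Big(\frac{\alpha\gamma H}{12}-\frac2\alpha\Big),
$$
then $u^*$ is the constant $\mathbb E_\rho[e]$, and $\Gamma^*(Q)=(\mathbb E_\rho[e])^2$.

For fixed $\alpha$ and a long horizon, this includes predictors whose errors are a constant fraction of the whole value range $\bar rH$.

## 6 Conclusion

We determined what one-step transitions can certify about a correction of a value predictor. The answer is the convex program (1), whose solution gives both the best certificate and the unique correction that attains it. For harmless improvement, that correction is a projection onto the set of value functions that the data cannot rule out. Any guarantee beyond this limit must rest on further assumptions or on data that link more than one step.

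**Limitations.** Theorem 5(ii) gives no convergence rate. The program in Algorithm 1 has polynomial size but is large, and we report no experiments. The converse requires regularity, so it does not apply to finite state spaces or deterministic dynamics. For a stochastic target policy, it covers procedures that use $(S,R,S')$ and not the action. Smoothness and Bellman completeness are not conditions of the form C3, and assuming them can permit stronger certificates. Full on-policy episodes can do so as well.

## Appendix A: Proofs

Since $\hat v$ is known, we record a transition as $(S,D,S')$.

Fix nested finite partitions $Z_1,Z_2,\dots$ that generate the Borel $\sigma$-field. For Theorem 5(ii), take the axes used by the algorithm. The map
$$
s\mapsto(\ell_1(s,\cdot),\dots,\ell_J(s,\cdot),Z_1(s),Z_2(s),\dots)
$$
is injective and Borel. By the Arzelà–Ascoli theorem, it takes values in a compact metric space $\bar{\mathcal S}$. We identify $\mathcal S$ with its image, which is a Borel set.

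Let $\Phi$ be the vector space of functions that depend only on $(Z_k(s),\xi)$ for some $k$ and are continuous in $\xi$. These functions and the $\ell_j$ are continuous on $\bar{\mathcal S}\times\Xi$. Each of (L1)–(L3) says that a finite signed measure on $\mathcal S\times\Xi$ vanishes, so it suffices to check it on $\Phi$.

Let $\mathcal C(Q)$ be the set of all laws of $(S,\xi,D,S',\xi')$ with observed marginal $Q$. It is convex and weakly compact, and $\mathcal L(Q)$ is a closed convex subset. The subset is nonempty by Lemma 2. On $\mathcal C(Q)$,
$$
|G_\mu(u)-G_\mu(\tilde u)|\le4H\|u-\tilde u\|. \tag{2}
$$
Corrections that are functions of some $Z_k$ are dense among all corrections. Hence (2) shows that $\mu\mapsto G_\mu(u)$ is continuous on $\mathcal C(Q)$ for every correction $u$.

### A.1 Proof of Proposition 3

*Step 1 (Upper bound).* The fixed-point equation gives
$$
e-u=(I-\Pi)e+\gamma\Pi P(e-u).
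$$
The two terms are orthogonal, and $P$ is nonexpansive in $L^2(\rho)$. As in Tsitsiklis and Van Roy (1999), it follows that $(1-\gamma^2)\|e-u\|^2\le\|(I-\Pi)e\|^2$. Since $\Pi\Delta=\Delta$,
$$
\|(I-\Pi)e\|\le\|e-\Delta\|=\gamma\|Pe\|\le\gamma\|e\|.
$$

*Step 2 (Rotations).* Let the state be a uniform angle $\psi$, with next state $\psi+\beta$ and residual $\Delta=\cos\psi$. Then $\Pi$ averages over $\pm\psi$, so $\Pi P\Delta=\cos\beta\cdot\Delta$ and $u=\Delta/(1-\gamma\cos\beta)$. The corrected predictor has residual
$$
\Delta-(I-\gamma P)u=\gamma(P-\Pi P)u=\frac{\gamma\sin\beta}{1-\gamma\cos\beta}\,\cos(\psi+\pi/2).
$$
The operator $(I-\gamma P)^{-1}$ commutes with rotations. The new error is therefore the old error, rotated and multiplied by the displayed factor, and the argument repeats in the next round. Taking $\cos\beta=\gamma$ gives equality in Step 1.

For the finite example, take $\beta=\pi/B$ and the $2B$ angles $(i+\frac12)\beta$. The level sets of $\cos\psi$ are $B$ pairs. For even $B$, rotation by $\pi/2$ preserves this state space, so the same calculation applies. ∎

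### A.2 Proof of Lemma 4

The objective in (1) is $F(\mu):=(\lambda-1)\mathbb E_\mu[X^2]+\|m_\mu\|^2$. Expanding the square gives
$$
G_\mu(u)=F(\mu)-\|u-m_\mu\|^2 .
$$
Thus $F=\sup_uG_\cdot(u)$ is lower semicontinuous, and it attains its minimum on the compact set $\mathcal L(Q)$. The display at $\mu^*$ is the second claim.

For the first claim, the right derivative of $t\mapsto F((1-t)\mu^*+t\mu)$ at zero is nonnegative. It equals
$$
(\lambda-1)\big(\mathbb E_\mu[X^2]-\mathbb E_{\mu^*}[X^2]\big)+2\langle u^*,m_\mu-u^*\rangle=G_\mu(u^*)-F(\mu^*).
$$
∎

### A.3 Proof of Theorem 5

We first prove that, for every $\mu\in\mathcal L(Q)$,
$$
\Pr\{\text{some }p\text{ is feasible and }\Gamma\le G_\mu(u)\}\ge1-\delta e^{-N/2}. \tag{3}
$$

*Step 1 (Concentration).* Put $\varepsilon':=\varepsilon-h$. Consider $n$ i.i.d. vectors of dimension at most $N$, each with $\ell^1$ norm at most $b$. The expected $\ell^1$ distance between their average and its mean is at most $b\sqrt{N/n}$. Changing one vector changes this distance by at most $2b/n$. By the bounded differences inequality, the distance is at most $b\varepsilon'$ except with probability $\delta e^{-N/2}/(J+4)$.

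*Step 2 (A feasible point).* Independently for each transition, draw its two labels from their conditional law under $\mu$. Round them to the grid, and let $p_i$ be the point mass at the rounded pair.

The integrands of (L1), (L2), and (L3), evaluated at the rounded labels and indexed by cells, are vectors with $\ell^1$ norms at most $2$, $2H$, and $2C$. The indicator of the cell of a rounded label is a measurable function of $(S,\xi)$. The mean vectors would therefore be zero if the factors $X,X',Y,W$ were left unrounded. After rounding, each mean has $\ell^1$ norm at most $2h$. Rounding also raises each $\mathbb E_\mu[\ell_j]$ by at most $h$.

Apply Step 1 to these three vectors, to the $J$ scalars $\ell_j$, and to the vector of cell indicators. With probability at least $1-\delta e^{-N/2}$, all $J+4$ bounds hold. On this event $p$ is feasible, by the definition of $\eta$.

*Step 3 (The payoff).* For every $\theta$, rounding changes $\lambda X^2-(X-\theta(Z(S)))^2$ by at most $(2\lambda+4)Hh$. The rounded expression is a function of the cell, bounded by $(\lambda+4)H^2$. On the same event, simultaneously for all $\theta$,
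$$
|G_{\mu_p}(\theta\circ Z)-G_\mu(\theta\circ Z)|\le(2\lambda+4)Hh+(\lambda+4)H^2\varepsilon'\le(1+\lambda)\eta .
$$
The certificate computed in Step 3 of the algorithm is therefore at most $G_\mu(\theta\circ Z)$. The fallback is also valid, since $G_\mu(0)\ge\Gamma_0$. This proves (3). Taking $\mu=\mu_M$, and noting that $\Gamma_0=0$ when $\lambda=1$, proves part (i).

*Step 4 (Passing to the limit).* Almost surely, the empirical law of the transitions converges weakly to $Q$ on the compact space $\bar{\mathcal S}\times[-1,1]\times\bar{\mathcal S}$. Fix such an outcome, and take feasible points $p^{(n)}$ along any subsequence. Along a further subsequence, $\mu_{p^{(n)}}$ converges weakly to some $\mu\in\mathcal C(Q)$.

Let $\varphi\in\Phi$. For large $n$, its restriction to grid labels is a combination of cell indicators with coefficients bounded by $\|\varphi\|_\infty$. The left sides of (L1)–(L3) under $\mu_{p^{(n)}}$ are then at most $\|\varphi\|_\infty\eta$ in absolute value, and $\eta\to0$. Condition (L4) also passes to the limit. Hence $\mu\in\mathcal L(Q)$.

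Let $\tilde u$ be a correction that is a function of some $Z_k$. It is continuous and is available to the algorithm for large $n$. By (2) and Lemma 4,
$$
G_{\mu_{p^{(n)}}}(\tilde u)\to G_\mu(\tilde u)\ge\Gamma^*(Q)-4H\|\tilde u-u^*\|.
$$
The feasible points were arbitrary, and $\tilde u$ can approximate $u^*$. Therefore $\liminf\Gamma\ge\Gamma^*(Q)$ along the sample sizes at which a feasible point exists.

Finally, apply (3) to $\mu^*$. Since $N\to\infty$, with probability tending to one a feasible point exists and $\Gamma\le\Gamma^*(Q)-\|u-u^*\|^2$. The two bounds together prove part (ii). ∎

### A.4 Proof of Theorem 6

We construct a random model on $\mathcal S$ whose payoff is close to $G_\mu$ and whose sample has nearly the law $Q^n$.

*Step 1 (Reductions).* Replacing $\mu$ by $(1-t)\mu+t\mu_M$ makes (L4) strict and changes every payoff by at most $t(\lambda+4)H^2$. Since $t$ can tend to zero, we may assume that (L4) is strict.

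A nonatomic standard probability space is isomorphic, up to null sets, to $[0,1)$ with Lebesgue measure. We identify $(\mathcal S,\rho)$ with that space. By regularity, $(S,S')$ has a density $q$ on $[0,1)^2$.

Using conditional quantiles, write $D=g(S,S',V)$, where $|g|\le1$ everywhere and $V$ is uniform and independent of $(S,S')$. Adjoin $V$ to $\mu$ by drawing it from its conditional law given $(S,D,S')$.

Let $\tilde\rho$ be the law of $(S,\xi)$. Taking $\varphi=\mathbf 1\{W<1-\gamma\}$ in (L3) shows that $W\ge1-\gamma$ almost surely. Taking $\varphi$ to be the indicator of a $\tilde\rho$-null set then shows that the law of $(S',\xi')$ is absolutely continuous with respect to $\tilde\rho$.

*Step 2 (Storing the label in the state).* Divide $[0,1)$ into $2^k$ equal intervals, called blocks. Every probability on a standard Borel space is an image of a uniform distribution. Applying this in each block gives a map $\Psi:[0,1)\to\mathcal S\times\Xi$ that sends $\rho$ to $\tilde\rho$ and sends each block $I$ into $I\times\Xi$.

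Let $K$ be the conditional law of a uniform point given its image under $\Psi$. Given a draw from $\mu$, draw $T\sim K((S,\xi),\cdot)$ and $T'\sim K((S',\xi'),\cdot)$ independently. Then $T\sim\rho$, and almost surely $\Psi(T)=(S,\xi)$ and $\Psi(T')=(S',\xi')$. The last equality uses the absolute continuity from Step 1.

Let $\Lambda$ be a measure-preserving bijection of $[0,1)$ that preserves each block. Define $M_\Lambda$ as the model whose transition has the law of
$$
(\Lambda T,\ D_\Lambda,\ \Lambda T'),\qquad D_\Lambda:=g(\Lambda T,\Lambda T',V).
$$
It has state distribution $\rho$ and satisfies C1. Let $x_\Lambda,y_\Lambda,w_\Lambda$ be the label coordinates of $\Psi\circ\Lambda^{-1}$.

For bounded $f$, condition (L3) with $\varphi=K(f\circ\Lambda)$ gives
$$
\mathbb E[f(\Lambda T)(W-1+\gamma)]=\gamma\,\mathbb E[Wf(\Lambda T')].
$$
That is, $w_\Lambda\rho=(1-\gamma)\rho+\gamma(w_\Lambda\rho)P_\Lambda$. Iterating shows that $w_\Lambda$ is the occupancy ratio of $M_\Lambda$. Thus C2 holds with the same constant $C$.

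Conditions (L1) and (L2) give $Y=\mathbb E[D\mid T]$ and $x_\Lambda=y_\Lambda+\gamma P_\Lambda x_\Lambda$ almost everywhere. Let $\Delta_\Lambda$ and $e_\Lambda$ be the residual and error in $M_\Lambda$. Then $e_\Lambda-x_\Lambda=\sum_t\gamma^tP_\Lambda^t(\Delta_\Lambda-y_\Lambda)$ almost everywhere. Using C2, we obtain in $L^1(\rho)$
$$
\|\Delta_\Lambda-y_\Lambda\|_1\le\mathbb E|D_\Lambda-D|,\qquad \|e_\Lambda-x_\Lambda\|_1\le CH\,\mathbb E|D_\Lambda-D|, \tag{4}
$$
with $\Lambda$ held fixed in the expectations.

*Step 3 (A random rearrangement).* Divide each block into $L$ equal subintervals. Let $\Lambda$ permute them uniformly at random, independently across blocks, and then shift each subinterval cyclically by an independent uniform amount. To sample from $M_\Lambda$, take $n$ independent copies of the variables in Step 2, independently of $\Lambda$, and apply $\Lambda$. Add two further independent uniform points $T^a$ and $T^b$.

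The $2n+2$ points $T_i,T_i',T^a,T^b$ are almost surely distinct. Indeed, $T_i\neq T_i'$ because $S_i\ne S_i'$, and all other pairs are independent with nonatomic laws. As $L\to\infty$, the points therefore lie in distinct subintervals with probability tending to one. When they do, their images under $\Lambda$ are distributed as independent uniform points in the same blocks, conditioned on lying in distinct subintervals. The conditioning event has probability at least $1-(2n+2)^2/L$.

Hence, up to a total variation error that vanishes as $L\to\infty$, we may replace the images by fresh independent uniform points in the same blocks. This holds jointly with all the variables drawn before $\Lambda$.

From now on, limits are taken first as $L\to\infty$ and then as $k\to\infty$, with $n$ fixed. Expectations include $\Lambda$. We need three consequences.

(a) *The sample has nearly the right law.* After the replacement, the pairs $(\Lambda T_i,\Lambda T_i')$ are i.i.d. and independent of the $V_i$. Their density is the average of $q$ over products of blocks, which converges to $q$ in $L^1$. Thus the law of $(\Lambda T_i,\Lambda T_i',V_i)_{i\le n}$ converges in total variation to that of $(S_i,S_i',V_i)_{i\le n}$. In particular, the law of the observed sample converges in total variation to $Q^n$.

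(b) *For every bounded measurable $f$,*
$$
\mathbb E|f(\Lambda T,\Lambda T',V)-f(S,S',V)|\to0 .
$$
To see this, let $f_0$ be a bounded version of the conditional expectation of $f(S,S',V)$ given $V$ and the blocks of $S,S'$ at a fixed level $k_0$. For $k\ge k_0$, the function $f_0$ has the same value at both arguments. By (a), the limit superior is at most $2\,\mathbb E|(f-f_0)(S,S',V)|$. This tends to zero as $k_0\to\infty$, by martingale convergence.

(c) *The output $u$ of the procedure satisfies $\mathbb E[\langle u,x_\Lambda-m_\mu\rangle^2]\to0$.* Let $x$ be the $X$-coordinate of $\Psi$. Since $\Lambda$ preserves $\rho$, this second moment equals
$$
\mathbb E\prod_{i\in\{a,b\}}u(\Lambda T^i)\big(x(T^i)-m_\mu(\Lambda T^i)\big).
$$
The integrand is bounded, so we may make the replacement. The two factors then become conditionally independent given $u$. Each has conditional mean $\langle u,\Pi_km_\mu-m_\mu\rangle$, where $\Pi_k$ averages over blocks. The limit in $L$ is at most $H^2\|\Pi_km_\mu-m_\mu\|^2$, which tends to zero in $k$.

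*Step 4 (Conclusion).* Apply (b) to $g$. By (4), both $\|\Delta_\Lambda-y_\Lambda\|_1$ and $\|e_\Lambda-x_\Lambda\|_1$ tend to zero in probability.

Next apply (b) to $\ell_j(\cdot,\xi)$ for each $\xi$ in a finite net of $\Xi$. The Lipschitz property gives $\mathbb E|\ell_j(\Lambda T,\xi)-\ell_j(S,\xi)|\to0$. Consequently,
$$
\mathbb E_\rho[\ell_j(S,\xi_{M_\Lambda}(S))]\to\mathbb E_\mu[\ell_j(S,\xi)]<0\qquad\text{in probability.}
$$
Thus $M_\Lambda\in\mathcal M$ with probability tending to one.

We also have $\|x_\Lambda\|^2=\mathbb E_\mu[X^2]$ and
$$
G_{M_\Lambda}(u)-G_\mu(u)=(\lambda-1)\big(\|e_\Lambda\|^2-\|x_\Lambda\|^2\big)+2\langle u,e_\Lambda-m_\mu\rangle .
$$
All these functions are bounded by $H$. By (4) and (c), the difference tends to zero in probability.

Validity applies conditionally on $\Lambda$ whenever $M_\Lambda\in\mathcal M$. For every $t>0$, the event $\{\Gamma>G_\mu(u)+t\}$ therefore has probability at most $\delta+o(1)$ under the random model. This event depends only on the sample and the procedure's own randomness. By (a), its probability under $Q^n$ is at most $\delta$. Letting $t\to0$ proves the first claim. The second follows from Lemma 4 with $\mu=\mu^*$. ∎

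### A.5 Proof of Theorem 8

Let $A(\mu;\varphi,\nu)$ be the $\mu$-expectation of the expression minimized in the definition of $\chi$. For a labeling $\mu$, conditions (L1)–(L4) give
$$
\mathbb E_Q[\chi]\le A(\mu;\varphi,\nu)\le G_\mu(u).
$$
Taking $\mu=\mu_M$ proves the first claim. Taking $\mu=\mu^*$ gives $\sup\mathbb E_Q[\chi]\le\Gamma^*(Q)$.

For the reverse inequality, fix $u=u^*$ and restrict the $\varphi_i$ to $\Phi$. We use the following case of the theorem of Sion (1958): for a separately continuous, separately affine function on two convex sets, the first of which is compact, the minimum over the first commutes with the supremum over the second. It gives
$$
\sup_{\varphi,\nu}\ \min_{\mu\in\mathcal C(Q)}A=\min_{\mu\in\mathcal C(Q)}\ \sup_{\varphi,\nu}A=\min_{\mu\in\mathcal L(Q)}G_\mu(u^*)=\Gamma^*(Q).
$$
The middle equality holds because the supremum is infinite unless $\mu$ is a labeling. The inner minimum on the left equals $\mathbb E_Q[\chi]$, since minimizing labels can be selected measurably for each transition. ∎

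## Appendix B: Proofs for the Examples

In this appendix, $\|\cdot\|$ also denotes the $L^2(\mu)$ norm of a random variable. Condition (L3) with $\varphi=1$ gives $\mathbb E[W]=1$. When $C=1$, this forces $W=1$, so $(S,\xi)$ and $(S',\xi')$ have the same law. Since $X-Y=\gamma\,\mathbb E[X'\mid S,\xi]$, it follows that
$$
\|X-Y\|\le\gamma\|X\|,\qquad \mathbb E[X]=H\,\mathbb E[D]. \tag{5}
$$

### B.1 Proof of Proposition 9

*Step 1 (Lower bound).* By (5),
$$
\|(1-\gamma^2)X-Y\|^2-\gamma^2\|Y\|^2=(1-\gamma^2)\big(\|X-Y\|^2-\gamma^2\|X\|^2\big)\le0 .
$$
Since $\mathbb E[Y\mid S]=\Delta(S)$, conditioning on $S$ gives $\|(1-\gamma^2)m_\mu-\Delta\|\le\gamma\|Y\|$.

Condition (L1) gives $\|Y\|^2\le\mathbb E[D^2]$. Condition (L4) gives
$$
\|Y\|^2-\|\Delta\|^2=\|Y-\Delta(S)\|^2\le\|Y-\hat e(S)\|^2\le\tau^2.
$$
Hence $(1-\gamma^2)\|m_\mu\|\ge\|\Delta\|-\gamma\sigma$ for every labeling.

*Step 2 (Sharpness).* Put $\kappa:=\sqrt{1-\gamma^2}$. Let $(S,U)$ be uniform on the unit disk, and set
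$$
S'=\gamma S-\kappa U,\qquad U'=\kappa S+\gamma U,\qquad R=S',\qquad\hat v=0 .
$$
The Markov model on $[-1,1]$ with this law of $(S,R,S')$ is stationary and has a transition density. Its residual is $\Delta(s)=\gamma s$, so $\|\Delta\|^2=\gamma^2\mathbb E[D^2]$. Take $\hat e=\Delta$ and $\tau=\kappa\|\Delta\|/\gamma$, which makes the model regular.

Iterating the rotation $(S,U)\mapsto(S',U')$ gives a stationary process with the same one-step law. Since $-U/\kappa=S'-\gamma U'/\kappa$, its discounted return is $X=-U/\kappa$. Lemma 2(ii) gives (L1)–(L3), and $\|Y-\hat e(S)\|=\kappa\|U\|=\tau$ gives (L4). This labeling has $\mathbb E[X\mid S]=0$, so $\Gamma^*(Q)=0$. ∎

### B.2 Proof of Proposition 10

Let $\hat v=0$. An observed state consists of a type in $\{+1,-1,0\}$ and a uniform coordinate that is redrawn at every step. The reward and $\hat e$ both equal the type.

Consider a hidden chain with an absorbing state of type $0$ and two deterministic paths of length three that lead to it. The types along the paths are $(+1,-1,-1)$ and $(-1,+1,+1)$. On each path, give the three states masses $at,t,t$, where
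$$
a:=\frac{2+\gamma}{\gamma+\gamma^2-1}\in[3,5].
$$
The absorbing state has the remaining mass, which is at least $1/C$ for small $t>0$. Each path state has occupancy at most $(1-\gamma)(a+2)t\le t$. Thus C2 holds, and Lemma 2(i) gives a labeling with $Y=\hat e(S)$.

The hidden states of type $+1$ have values $1-\gamma-\gamma^2$, $1+\gamma$, and $1$, with masses $at,t,t$. Their weighted sum is zero by the choice of $a$. Type $-1$ is symmetric, and type $0$ has value zero. Hence $m_\mu=0$.

It remains to check the Markov model on the observed states with the same one-step law. From a nonzero type it is absorbed with probability $1/(a+2)$ per step. By symmetry, its occupancy ratio on those types is at most $(1-\gamma)(a+2)\le1$. On type $0$ the ratio is at most $C$. The model therefore belongs to $\mathcal M$ and is regular. Its error is nonzero because its residual is. ∎

### B.3 Proof of Proposition 11

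*Step 1 (Lower bound).* Fix a labeling. Here $Y=\hat e(S)$. Put $c_\mu:=\mathbb E[XY]$. Then $\|m_\mu\|^2\ge c_\mu^2$, and (5) gives $(1-\gamma^2)\|X\|^2\le2c_\mu-1$. Since $\lambda\le1$,
$$
F(\mu)\ge c_\mu^2-\frac{(1-\lambda)(2c_\mu-1)}{1-\gamma^2}. \tag{6}
$$

The conditional law of $(S',\xi')$ given $(S,\xi)$ defines a stationary Markov chain. Let $\zeta_t=\hat e(S_t)$ along this chain. Iterating (L2) gives $c_\mu=\sum_t\gamma^t\mathbb E[\zeta_0\zeta_t]$. By Herglotz's theorem, $\mathbb E[\zeta_0\zeta_t]=\mathbb E[\cos t\beta]$ for some random angle $\beta$. Independence of $S$ and $S'$ gives $\mathbb E[\cos\beta]=0$. Summing the series and applying Jensen's inequality,
$$
c_\mu=\frac12+\frac{1-\gamma^2}{2}\,\mathbb E\Big[\frac1{1+\gamma^2-2\gamma\cos\beta}\Big]\ge\frac1{1+\gamma^2}.
$$
On this range, the right side of (6) is minimized at the stated value of $c$.

*Step 2 (Attainment).* Let $\zeta_0,\zeta_1$ be independent fair signs. Continue the sequence either by $\zeta_{t+2}=\zeta_t$ or by $\zeta_{t+2}=-\zeta_t$. Given the signs, draw the $S_t$ independently and uniformly from the corresponding halves of $[-1,1]$.

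Both processes are stationary with one-step law $Q$. Their labelings from Lemma 2(ii) have $m_\mu=\hat e/(1-\gamma^2)$ and $m_\mu=\hat e/(1+\gamma^2)$. Both satisfy $X-Y=\gamma X'$, so (6) is an equality for every mixture of the two. The stated $c$ lies between $1/(1+\gamma^2)$ and $1/(1-\gamma^2)$, so some mixture attains it. ∎

### B.4 Proof of Proposition 12

By (5), every labeling has $\mathbb E_\rho[m_\mu]=H\,\mathbb E[D]=\mathbb E_\rho[e]$. It therefore suffices to find a labeling for which $m_\mu$ is constant.

Let $Q_1:=\rho\otimes\mathrm{Unif}\{0,\bar r\}\otimes\rho$, and write $Q=\frac\alpha2Q_1+(1-\frac\alpha2)Q_2$. The Markov chain with one-step law $Q_2$ is stationary under $\rho$, and a version of its kernel dominates $\frac\alpha2\rho$. Each step shrinks the oscillation of a function by the factor $1-\alpha/2$. Its value function $v_2$ thus has oscillation at most $2\bar r/\alpha$.

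For $Q_1$, take $S_0,S_1,S_2$ i.i.d. from $\rho$ and repeat them with period three. Let $f$ have $\rho$-mean zero and $|f|\le1/2$. Given the states, independently set $R_t=\bar r$ with probability $\frac12+f(S_{t+2})$, and $R_t=0$ otherwise. This process is stationary with one-step law $Q_1$. Its mean return given $S_0$ is
$$
\bar r\Big(\frac H2+\frac{\gamma}{1-\gamma^3}\,f(S_0)\Big).
$$
Mix the two processes with weights $\alpha/2$ and $1-\alpha/2$. Lemma 2(ii) gives a labeling of $Q$ with
$$
m_\mu=\frac{\alpha\bar rH}{4}+\frac{\alpha\bar r\gamma}{2(1-\gamma^3)}\,f+\Big(1-\frac\alpha2\Big)v_2-\hat v .
$$
The coefficient of $f$ is at least $\alpha\bar r\gamma H/6$. By hypothesis, the centered version of $\hat v-(1-\frac\alpha2)v_2$ is bounded by $\alpha\bar r\gamma H/12$. Taking $f$ to be this centered function divided by the coefficient gives $|f|\le1/2$ and makes $m_\mu$ constant. ∎
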